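# Necklace Splitting with Arriving and Departing Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic necklace splitting maintains a fair division with few cuts while the beads change. We study the case in which the agents change instead, as when a fair hash map gains or loses a bucket. For every necklace with $m$ beads and $n$ colors, we show that a fair division among $k$ agents can be maintained with $O(nk\log k)$ cuts while each arrival or departure reassigns $O(\frac mk\log\log k+\log k+n)$ beads. For one color, $O(k)$ cuts suffice. With $k\operatorname{polylog}k$ cuts, the factor $\log\log k$ is necessary on every necklace with $m\ge nk^2$. For one color and such $m$, the optimal factor with $O(kD)$ cuts, $D\ge2$, is $\Theta(\log(2+\log k/\log D))$. Finally, some two-color necklaces need $\Omega(k\log k/(\log\log k)^3)$ cuts to attain the factor $O(\log\log k)$. Our bounds count reassigned beads, not running time.

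## 1 Introduction

Advani, Asudeh, Dehghankar, and Sintos [3] introduced dynamic necklace splitting to support fair hash maps and load-balancing. In their model, beads are relocated, inserted, and deleted, while the set of agents stays fixed. In both applications, however, the agents (buckets or servers) also come and go. We ask how many beads must change hands when this happens, if the division is to stay fair and the number of cuts is to stay small.

### 1.1 Problem Setup

A necklace is a string of $m$ *beads*, of which $m_i\ge1$ have *color* $i\in[n]$. An *allocation* among $k$ agents is a map $\alpha$ from the beads to $[k]$. It has a *cut* between any two consecutive beads with different owners.

Since $k$ varies, we cannot assume that it divides $m_i$. An allocation is *$\varepsilon$-fair* if every agent has between $\lfloor(1-\varepsilon)m_i/k\rfloor$ and $\lceil(1+\varepsilon)m_i/k\rceil$ beads of each color $i$. It is *fair* if it is $0$-fair. There are two updates:

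- **Arrival.** A new agent joins.
- **Departure.** An arbitrary agent leaves.

The *cost* of an update is the number of beads whose owner changes. One share must move in any case, so we define the *overhead* as the cost divided by $m/k$. Logarithms are base 2. Table 1 lists the notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $m$, $m_i$ | Number of beads, in total and of color $i$ |
| $n$ | Number of colors |
| $k$ | Current number of agents |
| $D\ge2$ | Parameter controlling the number of cuts per agent |
| $d(\alpha,\alpha')$ | Size of the set on which $\alpha$ and $\alpha'$ differ |
| $\lambda(k,D)$ | The function $\log(2+\log k/\log D)$ |

### 1.2 Contributions

With one color, $k$ equal intervals have overhead $\Theta(k)$, while the classical scheme with constant overhead [6] uses quadratically many cuts. We show that one can nearly have the best of both, for any number of colors.

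- For one color, we obtain overhead $O(\log\log k)$ with $O(k)$ cuts, and more generally overhead $O(\lambda(k,D))$ with $O(kD)$ cuts. The bounds hold for every update, without amortization. We first treat a continuous necklace (Section 2).
- We extend these bounds to indivisible beads and to $n$ colors. The cost grows by a constant factor and an additive $O(\log k+n)$. If $n\ge2$, the number of cuts grows by a factor $O(n\log k)$ (Section 3).
- For $\varepsilon$-fair allocations, we replace $k$ by $\min(k,1/\varepsilon)$ in the overhead (Section 4).
- We prove a matching lower bound on the overhead for every necklace with $m\ge nk^2$ and every $\varepsilon\le1/10$ (Section 5.1).
- We construct two-color necklaces on which $O(k)$ cuts force overhead $\Omega(\log k/\log\log k)$. The same construction shows that the factor $\log k$ in our cut bound is necessary up to a factor $O((\log\log k)^3)$ (Section 5.2).

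Table 2 summarizes the results. We do not determine the optimal overhead for two colors with $O(k)$ cuts.

**Table 2.** Bounds for long necklaces ($m\ge nk^3$ suffices), with $\kappa=\min(k,1/\varepsilon)$. The lower bounds are averages over a doubling of $k$.

| Result | $n$ | Fairness | Cuts | Overhead |
|---|---|---|---|---|
| Equal intervals | 1 | Exact | $k-1$ | $\Theta(k)$ |
| Cut-and-paste [6] | 1 | Exact | $O(k^2)$ | $O(1)$ |
| Round-hashing [9] | 1 | $\varepsilon$ | $k-1$ | $O(1/\varepsilon)$ |
| Theorem 9 | 1 | Exact | $O(kD)$ | $O(\lambda(k,D))$ |
| Theorem 9 | Any | Exact | $O(nkD\log k)$ | $O(\lambda(k,D))$ |
| Theorem 10 | Any | $\varepsilon$ | As in Theorem 9 | $O(\lambda(\kappa,D))$ |
| Theorem 11 (every necklace) | Any | $\varepsilon\le1/10$ | $O(kD)$ | $\Omega(\lambda(\kappa,D))$ |
| Theorem 12 (some necklaces) | 2 | Exact | $O(kD)$ | $\Omega\bigl(\frac{\log k}{D\log D\log\log k}\bigr)$ |

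### 1.3 Schedules

A *schedule* is a sequence $\alpha_1,\alpha_2,\dots$ in which $\alpha_k$ is an allocation among $k$ agents. A schedule handles any sequence of updates. On an arrival, we pass from $\alpha_k$ to $\alpha_{k+1}$. When agent $a$ of $k+1$ departs, agent $k+1$ takes over the name $a$ (if $a\le k$), and we pass to $\alpha_k$. This costs at most $d(\alpha_k,\alpha_{k+1})$ plus the share of the departing agent, which is $O(m/k+n)$.

It therefore suffices to construct schedules. We do not analyze the time needed to compute them, and for multiple colors we rely on an existence theorem.

### 1.4 Related Work

Alon [4] proved that $n(k-1)$ cuts suffice in the static problem, and Alon and Graur [5] gave efficient algorithms that use a logarithmic factor more. The dynamic algorithms of Advani et al. [3], and their planar extension by Advani and Asudeh [2], keep $k$ fixed.

With one color, our question is a form of consistent hashing [12]. Brinkmann et al. [6] achieve equal shares with the least possible movement by cutting a slice from every old share at each arrival. Random slicing [14] works in a similar way. We use this cut-and-paste method as a subroutine. Jump hashing [13] also has minimal movement, but it does not keep shares in few intervals. Round-hashing [9] keeps one interval per agent and obtains $\varepsilon$-fairness by respacing $\Theta(1/\varepsilon)$ intervals per update. Aamand et al. [1] study consistent hashing with bounded loads. We are not aware of earlier bounds on the movement needed for equal shares with a near-linear number of intervals.

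In fair division, Friedman et al. [8] and Im et al. [11] allow agents to arrive and depart. They consider approximate fairness and count the agents that are disturbed, rather than the amount reassigned.

### 1.5 Applications

**Fair hash maps.** In the hash maps of Shahbazi et al. [17], beads are keys, colors are groups, and agents are buckets. The cuts depend on the data and must be stored. Our results allow such a map to be resized one bucket at a time, with a near-linear table of cuts and little rehashing.

**Load-balancing.** When an ordered set of tasks or records is spread over servers, a cut is a point at which a scan switches servers. The cost of an update is the amount of data migrated when a server is added or removed.

## 2 Continuous Splitting with One Color

A *division* is a map $\pi\colon[0,1)\to[k]$ whose parts are finite unions of half-open intervals with rational endpoints. It is *equal* if every part has measure $1/k$. Here $d(\pi,\pi')$ is the measure of the set on which two divisions differ.

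We first handle one *epoch* $K\le k\le2K$, where $K\ge16$ is a power of two. At an arrival, each old agent gives up a sliver, and these slivers must be gathered without leaving cuts behind. We use special agents, called *hubs*, that absorb many small amounts and release their sum in one place. One level of hubs turns pieces of $\delta$ shares into pieces of $\sqrt\delta$ shares, so $O(\log\log k)$ levels produce a whole share.

### 2.1 The Layout

In this subsection, lengths are measured in shares. Fix powers of two $G\le N$. Starting from $G$, apply $x\mapsto\min(N,\max(2,x^2))$ until $N$ is reached, and write the resulting numbers as
$$N=N_0>N_1>\dots>N_L=G.$$
Let $g_j=N_{j-1}/N_j$. Then $2\le g_j\le N_j+1$.

Take $N$ *segments*, each a copy of $[0,k/N)$. Index them by tuples $(t_1,\dots,t_L,t_*)$ with $0\le t_j<g_j$ and $t_*\in[G]$. In each segment, define
$$z_0=k,\qquad z_j=\left\lfloor\frac{z_{j-1}-N_j+t_j}{g_j}\right\rfloor,\qquad b_j=\frac{z_j}{N_j}.$$
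The number $z_j$ depends only on $k$ and $t_1,\dots,t_j$. We call $[b_j,b_{j-1})$ the *$j$th strip* of the segment, and we divide $[0,b_L)$ into $z_L$ *cells* of length $1/G$. There are two kinds of agents.

- For each $j\in[L]$ and each class of $g_j$ segments that differ only in $t_j$, a *hub* owns the $j$th strips of these segments.
- For each $(t_1,\dots,t_L)$ and each $a\in[z_L]$, a *regular agent* owns the $a$th cell of each of the $G$ segments with these digits.

**Lemma 1.** *If $k\ge4N$, the layout is well defined and has $k$ agents, each owning length $1$. When $k$ increases by one, exactly one regular agent is added, no $b_j$ decreases, and for each $j$ the increases of $b_j$ over all segments sum to $1$.*

*Proof.* By the definition of $z_j$,
$$0\le N_j-t_j\le z_{j-1}-g_jz_j\le N_j+g_j-1\le2N_j.$$
Dividing by $N_{j-1}$ shows that the $j$th strip has length between $0$ and $2/g_j$. The numbers $g_L,g_{L-1},\dots,g_2$ are at least $2,2,4,16,256,\dots$, and $g_1\ge2$. The strips of a segment therefore have total length less than $4$, so $b_L\ge0$.

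Hermite's identity $\sum_{t=0}^{g-1}\lfloor(w+t)/g\rfloor=w$, for integers $w$, gives
$$\sum_{t_j=0}^{g_j-1}z_j=z_{j-1}-N_j.\tag{1}$$
Hence a hub of level $j$ owns length $z_{j-1}/N_j-(z_{j-1}-N_j)/N_j=1$. Each regular agent also owns length $1$. The total length is $k$, so there are $k$ agents.

Now increase $k$ by one. By (1) and induction on $j$, the number $z_j$ increases by one for exactly one tuple $(t_1,\dots,t_j)$ and is otherwise unchanged. That tuple is shared by $N_j$ segments, in each of which $b_j$ increases by $1/N_j$. The case $j=L$ gives the new agent. ∎

We number the agents arbitrarily when $k=K$, and in order of arrival afterward.

**Example 2.** Let $N=4$ and $G=1$, so that $L=2$ and $g_1=g_2=2$. The table shows $(b_2,b_1)$ in each segment $(t_1,t_2)$.

| $k$ | $b_0$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|---|
| 16 | 4 | (3, 3.5) | (3, 3.5) | (3, 3.5) | (3, 3.5) |
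| 17 | 4.25 | (3, 3.5) | (3, 3.5) | (3, 4) | (4, 4) |
| 18 | 4.5 | (3, 4) | (4, 4) | (3, 4) | (4, 4) |

When agent 17 arrives, each hub of level 1 absorbs two quarters and releases a half. One hub of level 2 absorbs both halves and releases a whole share to the new agent.

It remains to place the layout in $[0,1)$. We divide $[0,1)$ into $N$ *blocks* of length $1/N$, one for each segment, and fill them in one of two ways.

### 2.2 Few Cuts

Take $G=1$, and let $N$ be the largest power of two not exceeding $K/(4+\log\log K)$. Map each segment linearly onto its block.

**Proposition 3.** *For $K\le k\le2K$, this gives equal divisions with at most $2k$ cuts, and consecutive divisions are at distance $O((\log\log K)/K)$.*

*Proof.* We have $L\le2+\log\log K$, so the number of intervals is at most $k+NL\le2k$.

A point changes owner only if a cell boundary or one of $b_1,\dots,b_L$ passes over it. Suppose a boundary moves from $b$ to $b'\ge b$ in the layout. Since $b\le k/N$, its image moves by
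$$\left|\frac bk-\frac{b'}{k+1}\right|\le\frac{1/N+(b'-b)}{k+1}.\tag{2}$$
There are at most $k+NL$ boundaries, and by Lemma 1 the increases $b'-b$ sum to $L$. The distance is thus at most $(k/N+2L)/(k+1)$. ∎

### 2.3 Many Cuts

Now suppose $D>\log K$. Take $N=K/4$, and let $G$ be the largest power of two with $G^2\le\min(D,K)$. Then $2\le G\le N$ and
$$L\le\lceil\log(\log N/\log G)\rceil=O(\lambda(K,D)).$$
A linear map would now shift too many cell boundaries, so we use cut-and-paste [6] inside each block.

Normalize a block to have measure $1$. For real $u\ge1$, partition it into sets $C_1(u),\dots,C_{\lceil u\rceil}(u)$ as follows. The set $C_1(1)$ is the whole block. If $a<u\le a+1$ for an integer $a$, then for each $l\le a$, the set $C_l(u)$ is the leftmost part of $C_l(a)$ of measure $1/u$. The set $C_{a+1}(u)$ is the remainder. This partition has at most $1+2+\dots+a\le u^2$ cuts.

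Set $u=Gk/N$. Order the points of the block first by the index of their set and then by position. Lay the segment along this order, scaling its measure by $N/k$. The $l$th cell of the segment then becomes $C_l(u)$.

**Proposition 4.** *For $K\le k\le2K$, this gives equal divisions with $O(K\min(D,K))$ cuts, and consecutive divisions are at distance $O(\lambda(K,D)/K)$.*

*Proof.* Each $b_j$ adds at most one cut to a block, and $u\le8G$. There are thus at most $N(1+64G^2+L)$ cuts, and $L\le\log K\le\min(D,K)$.

When $k$ increases, $u$ becomes $u'=u+G/N$. Since $N/G$ is an integer, $u$ and $u'$ lie in a common interval $[a,a+1]$ with $a$ an integer. The set $Z$ of points whose index changes therefore has measure
$$a(1/u-1/u')\le1-u/u'=1/(k+1).$$

Let $U_j$ and $U_j'$ be the images of $[0,b_j)$ before and after the step. A point outside $Z$ that changes owner lies in some $U_j\triangle U_j'$. The two orders agree outside $Z$, so one of $U_j\setminus Z$ and $U_j'\setminus Z$ contains the other. Using (2), we get
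$$|(U_j\triangle U_j')\setminus Z|\le\bigl||U_j|-|U_j'|\bigr|+|Z|\le\frac{2+N(b_j'-b_j)}{k+1}.$$
Sum over $j$, add $|Z|$, and average over the blocks. By Lemma 1, the distance is at most $(3L+1)/(k+1)$. ∎

### 2.4 The Odometer Algorithm

The last division of one epoch may be far from the first division of the next. The following lemma spreads the change over the whole epoch. It is proved in Appendix A.

**Lemma 5.** *Let $\pi$ and $\pi'$ be equal divisions among the same agents, with at most $c$ cuts each. There are bijections $\varphi_0=\mathrm{id},\varphi_1,\dots,\varphi_K$ of $[0,1)$ with $\pi\circ\varphi_K=\pi'$, such that each $\varphi_t$ rearranges at most $2c+3$ rational intervals by translations, and consecutive maps differ on a set of measure at most $2/K$.*

Let $\pi^K_k$, for $K\le k\le2K$, be the divisions of Proposition 3 if $D\le\log K$, and those of Proposition 4 otherwise. Apply Lemma 5 to $\pi^K_{2K}$ and $\pi^{2K}_{2K}$, and set
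$$\pi_k=\pi^K_k\circ\varphi_{k-K}\qquad(K\le k\le2K).$$
The definitions from consecutive epochs agree at $k=2K$. For $k<16$, use $k$ equal intervals. We call this construction $\mathsf{Odometer}$.

**Theorem 6.** *For every $D\ge2$, $\mathsf{Odometer}$ gives equal divisions $\pi_1,\pi_2,\dots$ such that $\pi_k$ has $O(k\min(D,k))$ cuts and $d(\pi_k,\pi_{k+1})=O(\lambda(k,D)/k)$.*

*Proof.* If $D\le\log K$, then $\log\log K=O(\lambda(K,D))$. So in both cases the divisions $\pi^K_k$ satisfy the stated bounds. Composing with the maps $\varphi_t$ preserves measure, adds $O(K\min(D,K))$ cuts, and adds at most $2/K$ to each distance. ∎

## 3 Arrival and Departure with Multiple Colors

We transfer the divisions $\pi_k$ to a necklace in two steps. The first allows cuts inside beads, and the second removes them.

### 3.1 Divisible Beads

Identify the $j$th bead with $[j-1,j)\subseteq[0,m)$. A finite union of intervals is *balanced with weight $w$* if it contains measure $wm_i$ of each color $i$. We need the following result.

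**Theorem 7** (Stromquist and Woodall [18]). *Given $n$ nonatomic probability measures on an interval and a number $\theta\in[0,1]$, some union of at most $n$ intervals has measure $\theta$ under each of them.*

By concatenating the intervals of a balanced set, we can thus split it into two balanced sets, in any ratio, with at most $2n$ new cut points.

**Lemma 8.** *Let $\pi_k$ be divisions with at most $c_k$ cuts, where $c_k\ge1$. There are maps $\sigma_k\colon[0,m)\to[k]$ with $O(nc_k\log(2kc_k))$ cuts such that each $\sigma_k^{-1}(a)$ is balanced with weight $|\pi_k^{-1}(a)|$, and*
$$d(\sigma_k,\sigma_{k+1})\le m\bigl(d(\pi_k,\pi_{k+1})+2/k\bigr).$$

*Proof.* We halve the necklace recursively, as in a classical proof of Lyapunov's convexity theorem [10]. This assigns to each dyadic interval $I\subseteq[0,1)$ a balanced set $B(I)$ of weight $|I|$. The sets of the two halves of $I$ partition $B(I)$ using at most $2n$ new cut points. This assignment is fixed for all $k$.

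Let $h=\lceil\log(kc_k)\rceil$. Starting from $[0,1)$, halve every dyadic interval that is longer than $2^{-h}$ and on which $\pi_k$ is not constant. At most $c_kh$ intervals are halved. If $\pi_k$ equals $a$ on a final interval $I$, give $B(I)$ to agent $a$.

Call the other final intervals *exceptional*. Their total length is at most $c_k2^{-h}\le1/k$. For exceptional $I$, split $B(I)$ into balanced sets in the proportions in which $\pi_k$ splits $I$. This takes one application of Theorem 7 per cut of $\pi_k$ inside $I$. The resulting map $\sigma_k$ has the required weights and at most $2nc_k(h+1)$ cuts.

To compare $\sigma_k$ with $\sigma_{k+1}$, consider the dyadic intervals $I$ of one sufficiently small length. Unless $I$ lies in an exceptional interval for $k$ or $k+1$, both $\pi_k$ and $\pi_{k+1}$ are constant on $I$, and $\sigma_k$ and $\sigma_{k+1}$ take the same respective values on $B(I)$. Since $|B(I)|=m|I|$, the bound follows. ∎

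If $n=1$, we instead take $\sigma_k(x)=\pi_k(x/m)$, which adds no cuts.

### 3.2 Indivisible Beads

Let $\sigma_k$ come from $\mathsf{Odometer}$, and let $C_k$ be its number of cuts. We give each bead a home and each agent a quota, and we correct the differences by lending single beads.

**Homes.** Pick a uniformly random point in each bead, independently. The *home* of the bead at time $k$ is the value of $\sigma_k$ at that point. The homes form an allocation with at most $C_k$ cuts.

The number $X_k$ of beads that change home between times $k$ and $k+1$ is a sum of independent indicators with mean $d(\sigma_k,\sigma_{k+1})$. The Chernoff bound gives $\Pr[X_k\ge x]\le2^{-x}$ for $x\ge6\,\mathbb E[X_k]$. Since $\sum_k1/(4k^2)<1$, we can fix the points so that
$$X_k\le6\,d(\sigma_k,\sigma_{k+1})+2\log k+2\quad\text{for all }k.\tag{3}$$

**Quotas.** The *quota* of agent $a$ for color $i$ at time $k$ is the number of $j\in[m_i]$ with $j\equiv a\pmod k$. It equals $\lfloor m_i/k\rfloor$ or $\lceil m_i/k\rceil$, and it does not increase with $k$. The quotas for color $i$ sum to $m_i$, and agent $k+1$ arrives with quota at most $m_i/(k+1)$. Each step therefore transfers at most $m/k$ units of quota in total.

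**Loans.** Fix a color. Suppose agent $a$ is the home of $h(a)$ beads of this color and has quota $q(a)$. If $h(a)\ge q(a)$, it keeps $q(a)$ of these beads and lends out the others. Otherwise it keeps all of them and has $q(a)-h(a)$ *vacancies*. Lent beads and vacancies are equal in number, and we maintain a perfect matching between them. Every agent then owns exactly its quota.

To pass from $k$ to $k+1$, we apply the changes of home and the unit transfers of quota one at a time. Each alters $h-q$ by one at two agents. We correct the sets of lent beads and vacancies with $O(1)$ insertions and deletions, keep all surviving matched pairs, and match the $O(1)$ remaining elements. We call the resulting construction $\mathsf{ColorOdometer}$.

**Theorem 9.** *For every necklace and every $D\ge2$, $\mathsf{ColorOdometer}$ gives a schedule of fair allocations in which $\alpha_k$ has $O(nkD\log k)$ cuts, or $O(kD)$ cuts if $n=1$, and*
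$$d(\alpha_k,\alpha_{k+1})=O\Bigl(\lambda(k,D)\frac mk+\log k\Bigr).$$

*Proof.* The allocations meet the quotas, so they are fair. Each change of home or unit transfer of quota changes the owners of $O(1)$ beads. The bound on the distance now follows from (3), Lemma 8, and Theorem 6.

At most $C_k$ beads are split by $\sigma_k$. Summing over agents and colors, we get $\sum|h(a)-m_i/k|\le2C_k$. Each quota is within $1$ of $m_i/k$, so at most $2C_k+nk$ beads are lent. Each lent bead adds at most two cuts to those of the homes, for a total of at most $5C_k+2nk$. ∎

Relocations can be interleaved with these updates. If a relocated bead keeps its owner, as in the $\mathsf{Fence}$ algorithm of [3], then every allocation in the schedule gains at most two cuts.

## 4 Approximate Necklace Splitting

If a relative error $\varepsilon$ is allowed, then an arrival needs to shrink only about $1/\varepsilon$ shares. Let $R$ be the smallest power of two that is at least $\max(16,1/\varepsilon)$. Epochs with $K\le R$ are unchanged.

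For $K>R$, divide $[0,1)$ into $T=K/R$ equal intervals, and assign agent $a$ to interval $a\bmod T$. In each interval, run a scaled copy of the divisions $\pi^R_R,\dots,\pi^R_{2R}$. Agent $a$ then owns measure $1/w_k(a)$, where $w_k(a)$ is $T$ times the number of agents in $[k]$ congruent to $a$ modulo $T$.

The divisions at $k=K$ and $k=2K$ are equal divisions, so Lemma 5 joins the epochs as before. We then apply Section 3, now defining the quota of $a$ as the number of $j\in[m_i]$ with $j\equiv a\pmod{w_k(a)}$. We call this construction $\mathsf{ApproxOdometer}$.

**Theorem 10.** *For every necklace, every $D\ge2$, and every $\varepsilon\in(0,1)$, $\mathsf{ApproxOdometer}$ gives a schedule of $\varepsilon$-fair allocations with the cut bounds of Theorem 9 and*
$$d(\alpha_k,\alpha_{k+1})=O\Bigl(\lambda\bigl(\min(k,1/\varepsilon),D\bigr)\frac mk+\log k\Bigr).$$

*Proof.* For epochs with $K\le R$, this follows from Theorem 9. Let $K>R$. The divisions have $O(K\min(D,R))$ cuts. Before the epochs are joined, an arrival affects only one of the $T$ intervals. Consecutive divisions are therefore at distance $O(\lambda(R,D)/K)$.

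We have $w_k(a)\ge K$ and $|w_k(a)-k|<T$, so $|k/w_k(a)-1|<1/R\le\varepsilon$. Each quota is a rounding of $m_i/w_k(a)$, so the quotas are $\varepsilon$-fair.

The residue classes $a\bmod w_k(a)$, for $a\in[k]$, partition the integers, so the quotas for color $i$ sum to $m_i$. Moreover, $w_k(a)\ge a$, and $w_k(a)$ is nondecreasing in $k$ and equals $k$ at both ends of the epoch. Hence quotas never increase, and agent $k+1$ arrives with quota at most $m_i/(k+1)$. The proof of Theorem 9 now applies with $m_i/w_k(a)$ in place of $m_i/k$. ∎

## 5 Lower Bounds

Both bounds concern $K$ consecutive arrivals. They hold for every sequence of allocations, so they also apply to amortized and randomized algorithms. Throughout, we write
$$M=\frac1m\sum_{k=K}^{2K-1}d(\alpha_k,\alpha_{k+1}),$$
which is within a factor of two of the average overhead.

### 5.1 Arbitrary Necklaces

**Theorem 11.** *Let $K\ge32$ be a power of two, $D\ge2$, and $0\le\varepsilon\le1/10$. Consider any necklace with $m\ge nK^2$. If $\alpha_K,\dots,\alpha_{2K}$ are $\varepsilon$-fair and have at most $DK$ cuts each, then $M=\Omega(\lambda(\min(K,1/\varepsilon),D))$.*

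The idea is that during a short window of time, a few new agents must collect beads from many old ones. This forces the transfers to have high entropy. With few cuts, high-entropy transfers cannot persist in much longer windows, so the beads involved must move again. We organize the windows in a binary tree, as in the information transfer method of Pătraşcu and Demaine [15].

*Proof.* Give each bead mass $K/m$, and write $\mu$ for mass. Let $\delta=\varepsilon+2/K\le1/6$. At time $k$, each agent has mass within $\delta$ of $K/k$, and hence between $1/3$ and $2$. Let $h=\lfloor\log(1/\delta)\rfloor$, which is less than $\log K$.

**Windows.** For $0\le r\le h$, divide the time interval $[K,2K]$ into $2^r$ equal *windows* of level $r$. The *transfer* of a bead $x$ in a window $I=[s,t]$ is the pair $(\alpha_s(x),\alpha_t(x))$. Let $Z_I$ be the set of beads for which these two agents differ, and let
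$$M_r=\frac1K\sum_{I\text{ of level }r}\mu(Z_I).$$
Then $M_h\le M$. Also $M_0\ge1/3$, since $K$ agents arrive.

Call a pair $(x,I)$ with $x\in Z_I$ *maximal* if $I$ has level $0$ or $x$ has a different transfer in the parent of $I$. Let $Ke_\rho$ be the total mass of the maximal pairs of level $\rho$. Thus $e_0=M_0$.

Consider a window with halves $I$ and $I'$. A bead in exactly one of $Z_I$ and $Z_{I'}$ has the same transfer in that half as in the whole window. It contributes equally to the two levels and gives no maximal pair in the halves. A bead in both sets is counted twice at the level of the halves and at most once at the level of the window. Hence $e_\rho\le2(M_\rho-M_{\rho-1})$ for $\rho\ge1$, and
$$\sum_{\rho=0}^he_\rho\le2M.\tag{4}$$

From any pair $(x,I)$ with $x\in Z_I$, we can pass to parents until we reach a maximal pair $(x,I^*)$ with the same transfer. The two halves of a window cannot give $x$ the same transfer $(a,b)$ with $a\ne b$. So this map is injective on the pairs of each level $r$. In particular,
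$$M_r\le\sum_{\rho\le r}e_\rho.\tag{5}$$

**The entropy is large.** Fix a window $I=[s,t]$ of level $r$. For $a\ne b$, let $w(a,b)$ be the mass of the beads with transfer $(a,b)$. Put $\operatorname{in}(b)=\sum_{a\ne b}w(a,b)$ and $\operatorname{out}(a)=\sum_{b\ne a}w(a,b)$. Summing over pairs of positive mass, define
$$H(I)=\sum_{a\ne b}w(a,b)\log\frac{\operatorname{in}(b)}{w(a,b)}.$$

Let $\theta=3\cdot2^{-r}$. Every agent $a$ present at time $s$ satisfies
$$\operatorname{out}(a)-\operatorname{in}(a)\le K/s-K/t+2\delta\le\theta.$$
Set $p(a)=\log(1+\operatorname{in}(a)/\theta)$ for every agent. If $w(a,b)>0$, then $\theta+\operatorname{in}(a)\ge\max(\theta,w(a,b))$, so
$$p(b)-p(a)\le\log\Bigl(1+\frac{\operatorname{in}(b)}{w(a,b)}\Bigr)\le1+\log\frac{\operatorname{in}(b)}{w(a,b)}.$$
Multiplying by $w(a,b)$ and summing gives
$$\sum_ap(a)\bigl(\operatorname{in}(a)-\operatorname{out}(a)\bigr)\le\mu(Z_I)+H(I).$$

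Each of the $K2^{-r}$ agents that arrive during $I$ has $\operatorname{out}(a)=0$ and $\operatorname{in}(a)\ge1/3$. It contributes at least $(r-4)/3$ to the left side. Each other agent contributes at least $-\theta p(a)\ge-2\operatorname{in}(a)$, and these terms total at least $-2\mu(Z_I)$. Summing over the windows of level $r$, we obtain
$$\frac1K\sum_IH(I)\ge\frac{r-4}3-3M_r.\tag{6}$$

**The entropy is small.** For a window $I$, let $\deg_I(b)$ be the number of agents $a\ne b$ such that $(a,b)$ is a transfer in $I$. The cuts at the two ends of $I$ divide the necklace into at most $2DK+1$ pieces, so $\sum_b\deg_I(b)\le3DK$.

Fix $I$ of level $r$ and an agent $b$. For each $\rho\le r$, let $I_\rho$ be the ancestor of $I$ of level $\rho$, and spread weight $2^{-\rho-1}$ evenly over the agents counted by $\deg_{I_\rho}(b)$, if there are any. The resulting weights $Q(a)$ sum to at most $1$. By Gibbs' inequality,
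$$\sum_aw(a,b)\log\frac{\operatorname{in}(b)}{w(a,b)}\le\sum_aw(a,b)\log\frac1{Q(a)}.$$

Suppose $x\in Z_I$ has transfer $(a,b)$ and its maximal pair $(x,I^*)$ has level $\rho$. Using $\log y\le y$, we get
$$\log\frac1{Q(a)}\le\rho+1+\log\deg_{I^*}(b)\le3\rho+1+\log D+\frac{\deg_{I^*}(b)}{D4^\rho}.$$
We sum this bound, weighted by mass, over all pairs $(x,I)$ of level $r$. Each maximal pair occurs at most once. Since agents have mass at most $2$, the last term contributes at most $6K4^{-\rho}$ for each of the $2^\rho$ windows of level $\rho$, and at most $12K$ overall. Therefore
$$\frac1K\sum_IH(I)\le12+\sum_{\rho\le r}e_\rho(3\rho+1+\log D).\tag{7}$$

**Summing over levels.** Let $\Delta=\log D\ge1$ and $F_r=\sum_{\rho\le r}e_\rho(\rho+\Delta)$. Inequalities (5), (6), and (7) give $r\le40+15F_r$. Since $F_r\ge e_0\Delta\ge\Delta/3$, it follows that $r+\Delta\le138F_r$.

Divide by $(r+\Delta)^2$ and sum over $0\le r\le h$. Using $\sum_{r\ge\rho}(r+\Delta)^{-2}\le2/(\rho+\Delta)$ and (4), we conclude that
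$$\ln\Bigl(1+\frac{h+1}\Delta\Bigr)\le\sum_{r=0}^h\frac1{r+\Delta}\le276\sum_{\rho=0}^he_\rho\le552M.$$
Finally, $1/\delta\ge\min(K,1/\varepsilon)/3$ and $M\ge1/3$, which gives the theorem. ∎

In particular, fair allocations with $k\operatorname{polylog}k$ cuts have average overhead $\Omega(\log\log k)$ on these necklaces, and constant overhead requires $k^{1+\Omega(1)}$ cuts.

### 5.2 Two Colors

Theorem 11 uses only the sizes of the shares. A second color creates a further obstruction, because it can encode separate constraints at many length scales.

**Theorem 12.** *Let $K$ be a sufficiently large power of two, let $2\le D\le\log K$, and let $m\ge K^3$ be even. There is a two-color necklace with $m$ beads such that any fair allocations $\alpha_K,\dots,\alpha_{2K}$ with at most $DK$ cuts each satisfy*
$$M=\Omega\Bigl(\frac{\log K}{D\log D\,\log\log K}\Bigr).$$

The proof is in Appendix B. With $O(k)$ cuts, the overhead can thus be $\Omega(\log k/\log\log k)$ for two colors, while it is $O(\log\log k)$ for one. Moreover, guaranteeing overhead $O(\log\log k)$ on all long two-color necklaces requires $\Omega(k\log k/(\log\log k)^3)$ cuts, while $\mathsf{ColorOdometer}$ uses $O(k\log k)$.

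## Appendix A: Joining Epochs

The proof rests on the standard fact that a first-return map of an interval exchange has at most two more intervals than the original [7]. We include the argument.

*Proof of Lemma 5.* Choose a multiple $Q$ of $K$ such that all cuts of $\pi$ and $\pi'$ are multiples of $1/Q$. Identify the resulting intervals of length $1/Q$ with $[Q]$. Let $\varphi$ be the permutation that sends the $l$th element of each agent under $\pi'$ to the $l$th element of that agent under $\pi$. Then $\pi\circ\varphi=\pi'$.

A *break* of a permutation $\psi$ is an $x<Q$ with $\psi(x+1)\ne\psi(x)+1$. At a break $x$ of $\varphi$, either $\pi'$ has a cut after $x$ or $\pi$ has a cut after $\varphi(x)$. So $\varphi$ has at most $2c$ breaks.

For $0\le j\le Q$, define a permutation $\psi_j$ as follows. It fixes every $x>j$, and it sends $x\le j$ to the first of $\varphi(x),\varphi^2(x),\dots$ that lies in $[j]$. Then $\psi_0=\mathrm{id}$ and $\psi_Q=\varphi$. The maps $\psi_{j-1}$ and $\psi_j$ can differ only at $j$ and $\psi_j^{-1}(j)$.

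We claim that $\psi_j$ has at most $2c+2$ breaks. For $x\le j$ with first return $\psi_j(x)=\varphi^\tau(x)$, call $x,\varphi(x),\dots,\varphi^{\tau-1}(x)$ the *excursion* of $x$. Distinct excursions are disjoint, so at most $2c$ of them contain a break of $\varphi$.

Suppose $x<j$ and its excursion contains no break. Then $\varphi^l(x+1)=\varphi^l(x)+1$ for all $l\le\tau$. Hence $\psi_j(x+1)=\psi_j(x)+1$, unless $\psi_j(x)=j$. This exception accounts for at most one more break, and $x=j$ for at most one other, which proves the claim.

The maps $\varphi_t=\psi_{tQ/K}$ have all the required properties. ∎

## Appendix B: Lower Bound for Two Colors

We build the necklace from periodic patterns of narrow *walls* at $J$ length scales. Fairness forces a typical agent to trade beads inside a wall at a typical scale. We then show that one trade can usually serve only $O(\log D)$ scales.

*Proof of Theorem 12.* We may assume $M\le\log K$. Let $P$ be the smallest power of two that is at least $64D$, and let $\gamma$ be the smallest power of two that is at least $2^{12}P\log K$. Set
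$$\eta=\frac1{2P},\qquad p=32D,\qquad J=\left\lfloor\frac{\log(K/2)}{2\log\gamma}\right\rfloor=\Theta\Bigl(\frac{\log K}{\log\log K}\Bigr).$$
For $j\in[J]$, let
$$\ell_j=\gamma^{-2j}/K,\qquad T_j=\ell_jK^2/2,\qquad s_j=\eta\gamma^{j-J}/2.$$
Each $T_j$ is an integer between $1$ and $K/2$. Also $\ell_j\ge2/K^2$ and $s_j\ell_j\ge s_J\ell_J\ge\eta/K^2$.

**The necklace.** The *walls* of level $j$ are the intervals $[t\ell_j,(t+\eta)\ell_j)\subseteq[0,1)$ with $t$ an integer. Let $W_j$ be their union. For a finite union of intervals $A$, put
$$X_j(A)=|A\cap W_j|/\eta-|A|,\qquad\nu(A)=\sum_{j=1}^Js_jX_j(A).$$
If $A$ is a single interval, then $|X_j(A)|\le\ell_j$. In general, $|X_j(A)-X_j(A')|\le|A\triangle A'|/\eta$. The signed measure $\nu$ has total mass $0$ and density between $-1$ and $1$.

Identify the $t$th bead with $[(t-1)/m,t/m)$. Color the beads red and blue so that exactly
$$\bigl\lfloor\bigl(t+m\,\nu([0,t/m))\bigr)/2\bigr\rfloor$$
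of the first $t$ are red. This is possible because the expression increases by $0$ or $1$ with $t$. Each color has $m/2$ beads. In any interval $A$ of beads, the number of red beads minus the number of blue beads is within $2$ of $m\nu(A)$. So if a fair share $A$ at time $k$ consists of $v$ intervals, then
$$|\nu(A)|\le(2v+1)/m,\qquad\bigl||A|-1/k\bigr|\le2/m.\tag{8}$$

**Paid and unpaid walls.** The following accounting is a form of Pliss's lemma [16]. A point $x$ starts with no credit and goes through the levels $j=1,\dots,J$. At each level it first earns one credit. If $x\in W_j$ and $x$ has at least $P$ credits, it spends $P$ credits, and its wall of level $j$ is *paid*. If $x\in W_j$ and it has fewer, it spends nothing, and the wall is *unpaid*.

The endpoints of walls of level $j$ are multiples of $\ell_{j+1}$. So the status of a wall does not depend on the choice of $x$ in it. Every point lies in at most $J/P$ paid walls.

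Let $r=\lceil\log(128p)\rceil$. Let $Y_j$ be the set of points that lie in an unpaid wall of level $j$ and in fewer than $r$ unpaid walls of later levels. Every point lies in at most $r$ of the sets $Y_j$. We claim that
$$Y_j\text{ contains all but at most a }\tfrac1{64p}\text{ fraction of each unpaid wall of level }j.\tag{9}$$

To see this, choose $x$ uniformly from such a wall. The events $x\in W_l$, for $l>j$, are independent and have probability $\eta$. If $V_t$ counts those that occur for $j<l\le j+t$, then $2^{V_t}(1+\eta)^{-t}$ is a nonnegative martingale with mean $1$.

Suppose the $r$th later unpaid wall of $x$ has level $j+t$. There $x$ has fewer than $P$ credits, so it has paid for more than $t/P-1$ walls since level $j$. Thus $V_t>t/P+r-1$. Since $(1+\eta)^P\le2$, the martingale exceeds $2^{r-1}$. By the maximal inequality, this has probability at most $2^{1-r}\le1/(64p)$, which proves (9).

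**A random comparison.** Choose an agent $a\in[K]$, an integer time $k\in[K,3K/2)$, and a level $j\in[J]$, independently and uniformly. Let $A$ and $A'$ be the shares of $a$ at times $k$ and $k+T_j$.

Let $f(x)$ be the number of times the point $x$ changes owner, so that $\int f=M$. Each change involves two agents and lies in at most $T_j$ of the time intervals $[k,k+T_j]$. Hence, for every measurable set $Y$,
$$\mathbb E\bigl[\,|(A\triangle A')\cap Y|\bigm|j\,\bigr]\le\frac{4T_j}{K^2}\int_Yf=2\ell_j\int_Yf.\tag{10}$$

Call the choice *good* if the following conditions hold.

1. $A$ and $A'$ together have at most $p$ intervals.
2. $|A\triangle A'|\le16M\ell_j$.
3. No endpoint of $A$ or $A'$ lies in a paid wall of level $j$.

Each allocation has at most $2DK$ intervals. By Markov's inequality and (10), the first two conditions each fail with probability at most $1/8$.

For the third, each allocation has at most $4DK$ endpoints, counted by agent. So there are at most $4DK^2J/P$ triples of an agent, a time in $[K,2K)$, and a level at which that agent has an endpoint in a paid wall. Each of $(a,k,j)$ and $(a,k+T_j,j)$ is uniform on a set of $K^2J/2$ triples. The third condition thus fails with probability at most $16D/P\le1/4$. Altogether, the choice is good with probability at least $1/2$.

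**A good choice forces movement in $Y_j$.** Solve the definition of $\nu$ for $X_j$. Bound the levels below $j$ by condition 2, the levels above $j$ by condition 1, and $\nu$ by (8). For large $K$, this gives
$$|X_j(A)-X_j(A')|\le\frac{2p+2}{ms_j}+\frac{16M/\eta+p}{\gamma-1}\,\ell_j\le\frac{\ell_j}{32}.$$
Here the first term is $O(\ell_j(\log K)^2/K)$, and the second is at most $\ell_j/64$ by the choice of $\gamma$.

Next, $1/k-1/(k+T_j)$ lies in $[\ell_j/8,\ell_j/2]$. By (8), the difference $|A|-|A'|$ is within $4/m\le\ell_j/32$ of this number. Let $\omega=\eta\ell_j$ be the length of a wall of level $j$. Then
$$|A\cap W_j|-|A'\cap W_j|=\eta\bigl(X_j(A)-X_j(A')+|A|-|A'|\bigr)\in\Bigl[\frac\omega{16},\frac{9\omega}{16}\Bigr].$$

A wall that contains no endpoint of $A$ or $A'$ contributes an integer multiple of $\omega$ to the left side. The other walls must therefore contain measure at least $\omega/16$ of $A\triangle A'$. There are at most $2p$ such walls, and by condition 3 all of them are unpaid. By (9), the part of them outside $Y_j$ has measure at most $\omega/32$. Hence
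$$|(A\triangle A')\cap Y_j|\ge\eta\ell_j/32.$$

Divide by $\ell_j$, take expectations, and apply (10) with $Y=Y_j$:
$$\frac\eta{64}\le\frac2J\sum_{j=1}^J\int_{Y_j}f\le\frac{2rM}J.$$
Thus $M\ge\eta J/(128r)$. Since $\eta=\Theta(1/D)$ and $r=O(\log D)$, the theorem follows. ∎
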